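# 1-BIT COMPRESSED SENSING OF POSITIVE SEMI-DEFINITE MATRICES VIA RANK-1 MEASUREMENTS WITH AN UNKNOWN MONOTONE LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a fixed $n\times n$ positive semi-definite (PSD) matrix $\Sigma$ of unit Frobenius norm, observed through $m$ bits with conditional means $\theta(a_k^T\Sigma b_k)$, where $a_k,b_k$ are independent standard Gaussian vectors. The unknown link $\theta$ is nondecreasing, nonconstant, and obeys a slope bound outside a given interval. We construct a polynomial-time estimator whose error is bounded, with high probability, through a modulus of $\theta$. The bound has no bias term and does not involve the condition number. For rank $r$ and $\log m=\mathcal O(n)$, it is $\mathcal O(nr/m)$ for error-free bits, and $\mathcal O(\sqrt{\sigma nr/m}+nr/m)$ under Gaussian or logistic noise of level $\sigma\le1$. If also $2\le r\le n/2$, these rates are optimal. In that range the estimator is also minimax optimal, up to a constant, for each sigmoidal link with inflection point in $[-1,1]$ and values bounded away from $\pm1$.

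***Index Terms***— 1-bit compressed sensing, PSD matrix recovery, rank-1 measurements, unknown link, minimax rate

## 1. INTRODUCTION

In 1-bit compressed sensing, one bit is kept from each linear measurement of a structured signal. The theory is well developed for measurements with independent Gaussian entries. Plan and Vershynin [1] showed that the link between a measurement and its bit need not be known. For error-free bits, Chen and Yuan [2] recover all rank-$r$ matrices with error $nr/m$ up to logarithms, and Chen and Maleki [3] add an approximation term for nearly sparse vectors. For sparse vectors and a class of unknown monotone links, Matsumoto and Mazumdar [4] obtain bounds that match the logistic regression rates of [5] up to logarithms.

This paper concerns PSD matrices measured by rank-1 matrices $a_kb_k^T$. Such measurements amount to comparing two energy readings. They are not sub-Gaussian, and the results above do not cover them. Chi and Fu [6] use such comparisons to estimate the principal subspace, also under random bit flips, and leave the recovery of the matrix open. The closest work is that of Wang, Wang, Zhang and Long [7]. For error-free bits, condition number $\kappa$ and rank $r>5\kappa^5$, their Theorem 1 states that, with probability at least $1-\delta$,

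$$\|\hat X-\Sigma\|_F\le C\sqrt{\frac{nr\log(2n/\delta)}{m}}+\frac{C\kappa^{10}}{r}.\tag{1}$$

The second term is a bias that persists as $m\to\infty$. Noisy bits are listed in [7] as a topic for future work.

We replace (1), for a new polynomial-time estimator, by

$$\|\hat X-\Sigma\|_F\le C\,\frac{r(n+\log(m/\delta))}{m},$$

with no condition on $r$ or $\kappa$. This is the error-free case of Theorem 1, which covers all nonconstant nondecreasing links with a slope bound in the tails, and also matrices that are only approximately of low rank. The estimator is given neither the link nor the rank. As in [7], the guarantee is for each fixed $\Sigma$. Theorem 2 is a lower bound for each nondecreasing link. For $2\le r\le n/2$ and $\log(m/\delta)\le n$, the two bounds match for the standard noise models, and for every sigmoidal link (defined below) bounded away from $\pm1$. In these cases, not knowing the link costs only a constant factor.

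Several ingredients are borrowed. Updates that use samples near the current decision boundary, projected orthogonally to the current estimate, appear in halfspace learning [8]. Epochs that restart from a thresholded estimate and are analyzed by a regret bound appear in [9]. The proximal inequality is standard [10], and the packing argument follows [11]. Our contribution is a two-sided estimate for a rank-1 version of these updates, valid for all the links considered (Lemma 3), and its use in adapting to the link.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. For functions, $\|\cdot\|_2$ is the $L^2(\mathbb R)$ norm. $\mathcal S$ is the set of symmetric $n\times n$ matrices of unit Frobenius norm, and $[X]_r$ is a best symmetric approximation of $X$ of rank at most $r$. Positive constants $c,C$ may change from line to line and depend only on the parameter $L$ below.

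## 2. 1-BIT SENSING WITH AN UNKNOWN LINK

Let $\Sigma\in\mathcal S$ be PSD. We observe i.i.d. triples $(a_k,b_k,y_k)$, $k=1,\dots,m$, where $a_k,b_k\sim\mathcal N(0,I_n)$ are independent, $y_k\in\{\pm1\}$, and

$$\mathbb E[y_k\mid a_k,b_k]=\theta(a_k^T\Sigma b_k).\tag{2}$$

This is the model of [7]. Fix $\delta\in(0,1)$ and put $\bar n=n+\lceil\log(m/\delta)\rceil$.

For $L\ge1$, let $\Theta_L$ be the set of nondecreasing $\theta:\mathbb R\to[-1,1]$ such that $V=\theta(L)-\theta(-L)>0$ and $\theta$ is $LV$-Lipschitz on each of $(-\infty,-L]$ and $[L,\infty)$. Any nonconstant nondecreasing link that is Lipschitz outside a bounded interval lies in some $\Theta_L$.

We call a nonconstant nondecreasing link *sigmoidal* if it is convex on $(-\infty,z_0)$ and concave on $(z_0,\infty)$ for some $|z_0|\le1$. A jump at $z_0$ is allowed. By convexity and concavity, its slope outside $[-2,2]$ is at most $\theta(2)-\theta(-2)$, so it lies in $\Theta_2$.

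Set $R=L+2$ and $\Omega=[-R,R]$. A function $v\ge0$ is *unimodal* if every set $\{v>x\}$ is an interval. A *window* is a unimodal function that vanishes outside $\Omega$ and has $\|v\|_2\le1$. With $\theta_u(s)=\theta(s+u)-\theta(s-u)$, define

$$\omega(u)=\sup_{v\text{ window}}\int v\,\theta_u,\qquad \varepsilon_\theta(x)=\inf\{u\in(0,2]:\omega(u)^2\ge x\},\tag{3}$$

where $\inf\emptyset=2$. The modulus $\omega$ is nondecreasing. It measures how strongly the link responds to a shift of size $u$.

For $X\in\mathcal S$ and a sample $(a,b,y)$, write $\rho=\|Xb\|$, $s=a^TXb$ and $a^\perp=a-sXb/\rho^2$. For a window $v$, put $w(s)=v(s)+v(-s)$. From a batch of $N$ samples we form

$$G(X,v)=\frac1{2N}\sum_k y_k\,w(s_k)\,\mathbb 1\{\rho_k\ge\tfrac1{20}\}\,\big(a_k^\perp b_k^T+b_k(a_k^\perp)^T\big),\tag{4}$$

and denote its mean by $\bar G(X,v)$. Note that $\langle G(X,v),X\rangle=0$ and $G(-X,v)=G(X,v)$.

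Only finitely many windows are needed. For $0<h\le1$, let $J=\lceil\log_2(2/\sqrt h)\rceil$. Let $\mathcal V_h$ consist of the functions $f/\|f\|_2$ with

$$f(s)=\mathbb 1_\Omega(s)\sum_{j=0}^J2^j\,\mathbb 1\{|s-s_0|\le h_j\},\tag{5}$$

where $s_0\in h\mathbb Z\cap\Omega$, $h_j\in\{h,2h,4h,\dots\}$ and $5R\ge h_0\ge\dots\ge h_J$.

Let $\mathcal D_\gamma$ be the singular value thresholding operator, so that $\mathcal D_\gamma(Y)$ minimizes $\frac12\|H-Y\|_F^2+\gamma\|H\|_*$ over $H$ [12, Theorem 2.1]. For $X\in\mathcal S$, let $\mathcal P(X)$ be the positive part of $X$ or of $-X$, whichever has the larger Frobenius norm, rescaled to lie in $\mathcal S$.

The estimator uses two constants $T$ and $C_0$ that depend only on $L$. It starts from any PSD $X^{(0)}\in\mathcal S$. Epoch $i=1,2,\dots$ sets $h=2^{-i}$ and $\gamma=C_0\sqrt h$, takes $T+1$ fresh batches of size $N=\bar n/h$, and performs two steps.

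*Step 1.* For each rank $j\le n$, each $v\in\mathcal V_h$ and each power of two $\mu\in[h,1/h]$, put $B=[X^{(i-1)}]_j$ and $H_0=0$. For $t=0,\dots,T-1$, compute with batch $t+1$

$$X_t=\frac{B+H_t}{\|B+H_t\|_F},\qquad H_{t+1}=\mathcal D_{\mu\gamma}\big(H_t+\mu G(X_t,v)\big).\tag{6}$$

If $B+H_t=0$, take $X_t=X^{(i-1)}$. Let $\mathcal C$ be the set of all the $X_t$ from all runs.

*Step 2.* For $X,Y\in\mathcal C$, let $Y_X$ be the normalized component of $Y$ orthogonal to $X$, with $Y_X=0$ if $Y=\pm X$. Using the last batch, find $X\in\mathcal C$ minimizing

$$\operatorname{score}(X)=\max_{v\in\mathcal V_h,\;Y\in\mathcal C}|\langle G(X,v),Y_X\rangle|,\tag{7}$$

and set $X^{(i)}=\mathcal P(X)$.

The output is $\hat X=X^{(I)}$, where $I\ge0$ is the number of epochs that $m$ samples allow.

## 3. RECOVERY ERROR ANALYSIS

Throughout this section $\theta\in\Theta_L$. We first record how $\omega$ scales.

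**Lemma 1.** *Let $0<u\le2$. Then $0<\omega(u)^2\le8u$, and:*

*(a) $\omega(u')\le C(u'/u)\,\omega(u)$ for all $u'\ge u$;*

*(b) some window $v$ has $\sup v\le2/\sqrt u$ and $\int v\theta_u\ge c\,\omega(u)$;*

*(c) $\omega(u')\ge c\sqrt{u'/u}\,\omega(u)$ for $u\le u'\le2$.*

*Proof.* We have $\omega(u)^2\le\int\theta_u^2\le2\int\theta_u\le8u$. Since $\int_\Omega\theta_u\ge2uV$, the constant window gives $\omega(u)\ge cuV>0$. Hence

$$\theta_u(s)\le2uLV\le C\omega(u)\qquad(s\notin\Omega).\tag{8}$$

If $f$ is unimodal and vanishes outside some interval of length $2R+4$, splitting the integral over $\Omega$ and its complement therefore gives

$$\int f\theta_u\le C\|f\|_2\,\omega(u).\tag{9}$$

For an integer $k\ge1$ and $x_j=(2j-1-k)u$, telescoping gives

$$\theta_{ku}(s)=\sum_{j=1}^k\theta_u(s+x_j).\tag{10}$$

Part (a) follows by taking $k=\lceil u'/u\rceil$ and applying (9) to the translates of a window.

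For (b), take a window $v_0$ with $\int v_0\theta_{u/2}\ge\omega(u/2)/2$. Divide $\Omega$ into equal cells of length between $u/4$ and $u/2$, and let $v$ equal the average of $v_0$ on each cell. For any three cells, the average on the middle one is at least the smaller of the other two. So $v$ is unimodal. Cauchy–Schwarz gives $\|v\|_2\le1$ and $\sup v\le2/\sqrt u$. Since $\theta_u(s')\ge\theta_{u/2}(s)$ for $s,s'$ in the same cell, $\int v\theta_u\ge\int v_0\theta_{u/2}$, which is at least $c\,\omega(u)$ by (a).

For (c), take this $v$, let $k=\lfloor u'/u\rfloor$, and put $f(s)=\sup_{|x|\le ku}v(s+x)$. Each nonempty level interval of $v$ is lengthened by $2ku$, so $f$ is unimodal and $\|f\|_2^2\le1+2ku\sup v^2\le9k$. By (10), and by (9) at scale $ku$,

$$k\int v\theta_u\le\int f\theta_{ku}\le C\sqrt k\,\omega(ku)\le C\sqrt k\,\omega(u').\qquad\square$$

**Lemma 2.** *We have $|\mathcal V_h|\le Ch^{-5/2}$, and each $v\in\mathcal V_h$ is a window with $\sup v\le2/\sqrt h$. For each $u\in[h,2]$, some $v\in\mathcal V_h$ has $\int v\theta_u\ge c\,\omega(u)$.*

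*Proof.* There are at most $C/h$ centers $s_0$. The radii form a monotone sequence of length $J+1$ from $J'\le\log_2(5R/h)+1$ values, which leaves at most $2^{J+1+J'}\le Ch^{-3/2}$ choices. Each $f$ in (5) is unimodal, with $\sup f\le2^{J+1}$ and $\|f\|_2^2\ge4^Jh$. This proves the first two claims.

Take $v$ from Lemma 1(b), so that $v\le2^J$. The intervals $E_0=\Omega$ and $E_j=\{v>2^{j-1}\}$, $j\ge1$, are nested. They satisfy $v\le\sum_{j\le J}2^j\mathbb 1_{E_j}$ and $\sum_j4^j|E_j|\le C$. Choose $s_0$ within distance $h$ of a point common to all nonempty $E_j$. Let $h_j$ be the smallest admissible radius that is at least $|E_j|+h$, so that $h_j\le2(|E_j|+h)\le5R$. Then $f\ge v$ and $\|f\|_2^2\le C\sum_{j\le J}4^jh_j\le C$. So $f/\|f\|_2$ is the required window. $\square$

For $X\in\mathcal S$, let $d(X)=\min_\pm\|\Sigma\pm X\|_F\le\sqrt2$. The squared distance from $\Sigma$ to the line $\mathbb RX$ is

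$$1-\langle X,\Sigma\rangle^2=d(X)^2\big(1-d(X)^2/4\big)\ge d(X)^2/2.\tag{11}$$

The next lemma explains why no bias appears: for a suitable window, $\bar G$ is positively correlated with $\Sigma$ unless $X=\pm\Sigma$. We use the bound $\mathbb E\|Hb\|^q\le\|H\|_F^q\,\mathbb E|g|^q$ for $q\ge2$ and $g\sim\mathcal N(0,1)$, which follows from the singular value decomposition and Jensen's inequality.

**Lemma 3.** *For $X\in\mathcal S$, $d=d(X)$ and any window $v$,*

$$\langle\bar G(X,v),\Sigma\rangle\ge c\,d\int v\theta_d,\qquad\|\bar G(X,v)\|_F\le C\omega(d).$$

*Proof.* Since $G$ is even in $X$, assume that $\Delta=\Sigma-X$ has $\|\Delta\|_F=d$. Given $b$, the variable $s\sim\mathcal N(0,\rho^2)$ is independent of the centered Gaussian vector $a^\perp$. If $d=0$ this gives $\bar G=0$, so let $d>0$. Write $\chi=\mathbb 1\{\rho\ge1/20\}$. When $\chi=1$, the conditional density of $s$ is at most $8$, and

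$$z=a^T\Sigma b=s+\alpha s+\beta g,\qquad|\alpha|\le20\|\Delta b\|,\quad0\le\beta\le\|\Delta b\|.\tag{12}$$

Here $\alpha=\langle Xb,\Delta b\rangle/\rho^2$, $\beta$ is the distance from $\Sigma b$ to $\mathbb RXb$, and $\beta g=\langle a^\perp,\Sigma b\rangle$ with $g\sim\mathcal N(0,1)$ independent of $(b,s)$.

We first show that $\beta$ is often of order $d$. With $M=(X\Sigma+\Sigma X)/2$, let

$$F=\rho^2\beta^2=\|Xb\|^2\|\Sigma b\|^2-(b^TMb)^2.$$

For symmetric $P,Q$ we have $\mathbb E(b^TPb)(b^TQb)=\operatorname{tr}P\operatorname{tr}Q+2\operatorname{tr}PQ$. Together with $\|M\|_F\le\|X\Sigma\|_F$ and (11), this gives

$$\mathbb EF=1-\langle X,\Sigma\rangle^2+2\|X\Sigma\|_F^2-2\|M\|_F^2\ge d^2/2.$$

Also $\mathbb EF^2\le\mathbb E\rho^4\|\Delta b\|^4\le105d^4$. The Paley–Zygmund inequality yields $\mathbb P(F\ge d^2/4)\ge1/1680$. Each of the events $\rho>10$ and $\|\Delta b\|>10d$ has probability at most $105\cdot10^{-8}$. So, with probability at least $1/2000$,

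$$1/20\le\rho\le10,\qquad d/20\le\beta\le\|\Delta b\|\le10d.\tag{13}$$

Pairing $g$ with $-g$ gives

$$\langle\bar G,\Sigma\rangle=\mathbb E\big[\chi\,w(s)\,\beta g\,\mathbb 1\{g>0\}\,\theta_{\beta g}(s+\alpha s)\big].$$

The integrand is nonnegative, so we may restrict to the event that (13) holds, $s\in\Omega$ and $g\ge20(200R+1)$. There $\beta g\ge|\alpha s|+d$, and hence $\theta_{\beta g}(s+\alpha s)\ge\theta_d(s)$. Under (13), the density of $s$ is at least $c$ on $\Omega$. Since $w\ge v$, the first bound follows.

For the second, let $H\in\mathcal S$. Since $\mathbb E[a^\perp\mid b,s]=0$,

$$\langle\bar G,H\rangle=\mathbb E\big[\chi\,w(s)\,(\theta(z)-\theta(s))\,\langle a^\perp,Hb\rangle\big].$$

For $\chi=1$ and $s\in\Omega$, (12) gives $|\theta(z)-\theta(s)|\le\theta_U(s)$ with $U=\|\Delta b\|(20R+|g|)$. Given $b$, the pair $(U,a^\perp)$ is independent of $s$. The reflection of a window is a window, so $\int w\theta_U\le2\omega(U)$. Integrating over $s$ first and using Lemma 1(a),

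$$|\langle\bar G,H\rangle|\le C\omega(d)\,\mathbb E\big[(1+U/d)\,|\langle a^\perp,Hb\rangle|\big]\le C\omega(d),$$

where the last step is Cauchy–Schwarz. $\square$

**Lemma 4.** *Let $K\ge1$, $C_0\ge CK$, $\gamma=C_0\sqrt h$ and $N=\bar n/h$. For fixed $X,H\in\mathcal S$ and $v\in\mathcal V_h$,*

$$\mathbb P\big(|\langle G-\bar G,H\rangle|>\gamma/2\big)\le2e^{-K\bar n},\qquad\mathbb P\big(\|G-\bar G\|>\gamma\big)\le2\cdot9^ne^{-K\bar n}.$$

*Proof.* The variable $\langle G,H\rangle$ is an average of $N$ independent copies of $Z=y\chi w(s)\langle a^\perp,Hb\rangle$. We have $\|w\|_2\le2$ and $\sup w\le4/\sqrt h$. Conditioning on $b$ gives, for integers $q\ge2$,

$$\mathbb E|Z|^q\le8\Big(\int w^q\Big)(\mathbb E|g|^q)^2\le Cq!\,(C/\sqrt h)^{q-2}.$$

By Bernstein's inequality [13, Theorem 2.10], the deviation exceeds $C\big(\sqrt{x/N}+x/(N\sqrt h)\big)$ with probability at most $2e^{-x}$. Take $x=K\bar n$.

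For the spectral norm, apply this to $H=ee^T$, with $e$ in a $1/4$-net of the unit sphere of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. $\square$

The next two lemmas analyze the two steps of an epoch.

**Lemma 5.** *For each $\eta\in(0,1]$ there are $T=T(\eta,L)$ and $A_0=A_0(\eta,L,C_0)\ge1$ with the following property. Suppose that $0<u\le2$ and*

$$\omega(u)^2\ge A_0rh,\qquad\|\Sigma-[\Sigma]_r\|_F\le u/A_0.\tag{14}$$

*Then one run of Step 1, whose parameters do not depend on the data, behaves as follows. If $\|X^{(i-1)}-\Sigma\|_F\le2u$ and $\|G(X_t,v)-\bar G(X_t,v)\|\le\gamma$ for all $t<T$, then $d(X_t)\le\eta u$ for some $t<T$.*

*Proof.* Write $\lambda=\omega(u)$. By Lemma 1, $u\ge A_0h/8$, so $\eta u\ge h$ for large $A_0$. Take $j=r$, and let $v$ be given by Lemma 2 at scale $\eta u$. By Lemmas 1(a) and 3, there are $C_1=C_1(L)$ and $\tau=c\eta^2$ such that $\eta u<d(X)\le10u$ implies

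$$\langle\bar G(X,v),\Sigma\rangle\ge\tau u\lambda,\qquad\|\bar G(X,v)\|_F\le C_1\lambda.\tag{15}$$

Let $\mu$ be a power of two in $[\mu_*/2,\mu_*]$, where $\mu_*=\tau u/(2C_1^2\lambda)$. Since $\sqrt{A_0h}/8\le u/\lambda\le2/\sqrt{A_0h}$, we have $\mu\in[h,1/h]$ for large $A_0$.

Put $H_*=[\Sigma]_r-B$ and $e_t=\|H_t-H_*\|_F$. Then $e_0\le2\|X^{(i-1)}-[\Sigma]_r\|_F\le6u$. As $H_*$ has rank at most $2r$, also $\|H_*\|_*\le9\sqrt r\,u$.

Write $G_t=G(X_t,v)$ and $\bar G_t=\bar G(X_t,v)$. The optimality condition for $\mathcal D_{\mu\gamma}$ is

$$\langle H_t+\mu G_t-H_{t+1},H_*-H_{t+1}\rangle\le\mu\gamma(\|H_*\|_*-\|H_{t+1}\|_*).$$

Expanding squares turns this into

$$e_{t+1}^2\le e_t^2-\|H_{t+1}-H_t\|_F^2+2\mu\langle G_t,H_{t+1}-H_*\rangle+2\mu\gamma(\|H_*\|_*-\|H_{t+1}\|_*).$$

Since $\bar G_t$ is orthogonal to $B+H_t$,

$$\langle G_t,H_{t+1}-H_*\rangle\le-\langle\bar G_t,[\Sigma]_r\rangle+\|\bar G_t\|_F\|H_{t+1}-H_t\|_F+\gamma(\|H_*\|_*+\|H_{t+1}\|_*).$$

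Combining the last two inequalities gives

$$e_{t+1}^2\le e_t^2-2\mu\langle\bar G_t,[\Sigma]_r\rangle+\mu^2\|\bar G_t\|_F^2+4\mu\gamma\|H_*\|_*.\tag{16}$$

Suppose that $d(X_t)>\eta u$ for all $t<T$. If $e_t\le6u$, then $\|B+H_t-\Sigma\|_F\le7u$, and (11) gives $d(X_t)\le10u$. By (14)–(16), for large $A_0$,

$$e_{t+1}^2\le e_t^2-\mu u\lambda\Big(2\tau-\frac{2C_1}{A_0}-\frac\tau2-\frac{36C_0}{\sqrt{A_0}}\Big)\le e_t^2-\frac{\tau^2u^2}{4C_1^2}.$$

By induction this holds for all $t<T$. That is impossible if $T>144C_1^2/\tau^2$. $\square$

**Lemma 6.** *There is $C_2=C_2(L)\ge1$ with the following property. Suppose that every inner product in (7) is within $\gamma$ of its value with $\bar G$ in place of $G$. Suppose also that some $X_*\in\mathcal C$ has $d(X_*)\le u$, where $h\le u\le2$ and $\gamma\le\omega(u)$. Then every minimizer $X$ of the score has $d(X)\le C_2u$ and $\|\mathcal P(X)-\Sigma\|_F\le2C_2u$.*

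*Proof.* Lemma 3 gives $\operatorname{score}(X_*)\le C\omega(u)$. Let $X\in\mathcal C$ have $d=d(X)>C_2u$, and take $v$ from Lemma 2 at scale $d$. By Lemma 3,

$$|\langle\bar G(X,v),X_*\rangle|\ge\langle\bar G(X,v),\Sigma\rangle-u\|\bar G(X,v)\|_F\ge(cd-Cu)\,\omega(d).$$

The matrix $\bar G(X,v)$ is orthogonal to $X$, and the component of $X_*$ orthogonal to $X$ has norm at most $d+u\le2d$. For large $C_2$, Lemma 1(c) now gives

$$\operatorname{score}(X)\ge c\,\omega(d)-\gamma\ge(c\sqrt{C_2}-1)\,\omega(u)>\operatorname{score}(X_*).$$

So $X$ is not a minimizer.

It remains to show that $\|\mathcal P(X)-\Sigma\|_F\le2d(X)$ for all $X\in\mathcal S$. Two PSD matrices in $\mathcal S$ are at distance at most $\sqrt2$, so we may assume $\|X-\Sigma\|_F=d(X)<1/\sqrt2$. The negative part of $X$ then has norm less than $1/\sqrt2$, and $\mathcal P$ selects the positive part. Projection onto the PSD cone does not increase the distance to $\Sigma$, and normalization at most doubles it. $\square$

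We can now state the main result.

**Theorem 1.** *For each $L\ge1$ there are constants $T,C_0,C$ such that the following holds. For every $\theta\in\Theta_L$, every PSD $\Sigma\in\mathcal S$, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat X-\Sigma\|_F\le C\min_{1\le r\le n}\Big\{\varepsilon_\theta\Big(\frac{r\bar n}{m}\Big)+\|\Sigma-[\Sigma]_r\|_F\Big\}.\tag{17}$$

*The estimator depends only on the data, $L$ and $\delta$. It uses a number of arithmetic operations and eigendecompositions that is polynomial in $m$ and $n$.*

*Proof.* Put $\eta=1/(2C_2)$ and take $T$ from Lemma 5. If any epoch is run, then $n$, $T$, $I$, $1/h$ and the number of step sizes are all at most $m$. Lemma 2 gives $|\mathcal V_h|\le Cm^{5/2}$ and $|\mathcal C|\le Cm^{11/2}$, which proves the claim on complexity.

In each epoch we need the spectral norm bounds for one run fixed in advance, and the scalar bounds for (7). Each batch is independent of the matrices at which it is evaluated. By Lemma 4, all these bounds hold outside an event of probability at most $C9^nm^{15}e^{-K\bar n}$. This is at most $\delta$ for a large $K=K(L)$. That choice fixes $C_0$ and then $A_0$.

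Let $r$ attain the minimum in (17), and put $u=2\varepsilon_\theta(r\bar n/m)$. We may assume $u<2$, since the error never exceeds $\sqrt2$. The maximality of $I$ gives $m<(T+1)\bar n\,2^{I+2}$. Therefore

$$8u\ge\omega(u)^2\ge\frac{r\bar n}{m}\ge\frac{r\,2^{-I}}{4(T+1)}.\tag{18}$$

For a large constant $A=A(L)$, define

$$u_i=A\,2^{I-i}\big(u+\|\Sigma-[\Sigma]_r\|_F\big).$$

We show by induction that $\|X^{(i)}-\Sigma\|_F\le u_i$. This is trivial whenever $u_i\ge2$, which by (18) includes $i=0$.

If $u_i<2$, then Lemma 1(c) and (18) give $\omega(u_i)^2\ge cArh/(T+1)$, where $h=2^{-i}$. For large $A$, (14) therefore holds at scale $u_i$. By Lemma 1, we also have $\eta u_i\ge h$ and $\omega(\eta u_i)\ge c\eta\,\omega(u_i)\ge\gamma$. Since $u_{i-1}=2u_i$, Lemma 5 provides a candidate $X_*$ with $d(X_*)\le\eta u_i$. Lemma 6 then gives $\|X^{(i)}-\Sigma\|_F\le2C_2\eta u_i=u_i$. The case $i=I$ is (17). $\square$

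**Corollary 1.** *Let $\Sigma$ have rank at most $r$, and put $x=r\bar n/m$. Suppose that $\theta\in\Theta_L$ rises by at least $\nu>0$ across an interval of length $\ell\ge0$ in $[-L,L]$, where $\ell=0$ means a jump. Then, with probability at least $1-\delta$,*

$$\|\hat X-\Sigma\|_F\le C\Big(\frac{\sqrt{\ell x}}{\nu}+\frac{x}{\nu^2}\Big).$$

*Proof.* For $u\le2$, the integral of $\theta_u$ over the $u$-neighborhood of the interval is at least $2u\nu$. The window that is constant on this neighborhood gives

$$\omega(u)^2\ge\frac{4u^2\nu^2}{\ell+2u}.\tag{19}$$

The right side is at least $x$ at $u=\sqrt{\ell x}/\nu+x/\nu^2$. If this $u$ exceeds $2$, the claim is trivial. $\square$

**Remark 1.** For error-free bits, $\ell=0$ and $\nu=2$, so the error is $\mathcal O(r\bar n/m)$. Compared with (1), the bias and the condition $r>5\kappa^5$ are gone, and for $\log(m/\delta)\le n$ the rate is $nr/m$ in place of $\sqrt{nr\log(2n/\delta)/m}$. Taking the interval $[-L,L]$ gives the error $\mathcal O(\sqrt{r\bar n/m}/V)$ for every link in $\Theta_L$.

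The modulus $\omega$ is closely related to $\omega_2(u)=\|\theta_u\mathbb 1_\Omega\|_2$, which is at least $\omega(u)$ by Cauchy–Schwarz.

**Proposition 1.** *If $\theta$ is sigmoidal, then $\omega=\omega_2$. If $\theta\in\Theta_L$ is arbitrary but known, replace $\mathcal V_h$ by $\{\theta_u\mathbb 1_\Omega/\omega_2(u):u=h,2h,4h,\dots,2\}$. Then Theorem 1 holds with $\omega_2$ in place of $\omega$ in the definition of $\varepsilon_\theta$.*

*Proof.* For a sigmoidal link, $\theta_u$ is nondecreasing before $z_0-u$, concave between $z_0-u$ and $z_0+u$, and nonincreasing afterwards. It can only jump up at the first of these points and down at the second. So it is unimodal, and $\theta_u\mathbb 1_\Omega/\omega_2(u)$ is a window. This proves the first claim.

For general $\theta$ and $u\le2$, (8) shows that

$$\|\theta_u\mathbb 1_E\|_2\le C\omega_2(u)\quad\text{for every interval }E\text{ with }|E|\le2R+4.\tag{20}$$

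With (10) and the triangle inequality, this gives Lemma 1(a) for $\omega_2$. Next, (10) implies $\theta_{ku}^2\ge\sum_j\theta_u(\cdot+x_j)^2$. Integrating over $[-R-2,R+2]$ and using (20) gives Lemma 1(c) for $\omega_2$. The bound $\omega_2(u)^2\le8u$ is unchanged.

For $s\in\Omega$ we have $\theta_{2u}\ge\theta_u(s)$ on $[s-u,s+u]$, so $u\,\theta_u(s)^2\le\omega_2(2u)^2\le C\omega_2(u)^2$. The new functions are thus bounded by $C/\sqrt h$. Rounding $u$ down to a power of two gives the last claim of Lemma 2.

The remaining proofs use only these facts and the bound $\int w\theta_U\le2\omega_2(U)$, which follows from Cauchy–Schwarz. $\square$

## 4. LOWER BOUND ON THE RECOVERY ERROR

In this section the estimator may know both $\theta$ and $r$. Put $\phi=\arcsin\theta$, $\phi_u(s)=\phi(s+u)-\phi(s-u)$, and

$$\omega_*(u)=\sup_{t\in\mathbb R}\|\phi_u\mathbb 1_{[t,t+1]}\|_2.$$

Telescoping as in (10) gives $\omega_*(U)\le(1+U/u)\,\omega_*(u)$ for all $U,u>0$.

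**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\theta:\mathbb R\to[-1,1]$ be nondecreasing, $2\le r\le n/2$, $0<u\le1$ and $m\,\omega_*(u)^2\le nr$. For every estimator $\tilde X$ there is a PSD $\Sigma\in\mathcal S$ of rank $r$ such that $\mathbb P(\|\tilde X-\Sigma\|_F\ge cu)\ge1/2$.*

*Proof.* All constants in this proof are absolute. Let $\mathcal G$ be the set of matrices $P/\sqrt r$, where $P$ is an orthogonal projection of rank $r$. For $0<\epsilon\le1$, the $\epsilon$-covering number of $\mathcal G$ in Frobenius norm lies between $(c/\epsilon)^{r(n-r)}$ and $(C/\epsilon)^{r(n-r)}$. This result is due to Szarek; see [14, Proposition 8]. Let $\eta\in(0,1/2)$. By the pigeonhole principle, some ball of radius $u$ with center $\Sigma_0\in\mathcal G$ contains a $2\eta u$-separated subset of $\mathcal G$ of size $M\ge(c/\eta)^{r(n-r)}$.

Fix $\Sigma$ in this subset. Put $\Delta=\Sigma-\Sigma_0$, $s=a^T\Sigma_0b$, $\zeta=a^T\Delta b$ and $p=(1+\theta)/2$. Given $(a,b)$, the bit equals $1$ with probability $p(s+\zeta)$. We compare it with a reference bit that equals $1$ with probability $q=\mathbb E_\xi\,p(s+u\xi)$, where $\xi$ has density $e^{-|\xi|}/2$. The reference law does not depend on $\Sigma$.

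By monotonicity, the likelihood ratio of either outcome is at most $2e^{|\zeta|/u}$. We also have the elementary inequality

$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2.$$

So the Kullback–Leibler divergence $\mathrm{KL}$ of the two bits is at most $C(1+|\zeta|/u)$ times their squared Hellinger distance. That squared distance is convex in $q$. For bits with means $\sin\psi$ and $\sin\psi'$, where $|\psi|,|\psi'|\le\pi/2$, it is at most $(\psi-\psi')^2/4$. Hence, for any $U\ge|\zeta|+u|\xi|$,

$$\mathrm{KL}\le C\,\mathbb E_\xi\big[(1+U/u)\,\phi_U(s)^2\big].$$

Condition on $b$ and let $\rho=\|\Sigma_0b\|$. Then $s=\rho g_1$ and $|\zeta|\le\|\Delta b\|(|g_1|+|g_2|)$, with $g_1,g_2$ independent standard Gaussians. On the event $j-1\le|g_1|<j$, take

$$U=U_j=\|\Delta b\|(j+|g_2|)+u|\xi|,$$

which does not depend on $s$. On this event, the density of $s$ is at most $e^{-(j-1)^2/2}/\rho$, and its range is covered by at most $2\rho j+1$ unit intervals. Therefore

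$$\begin{aligned}\mathbb E[\mathrm{KL}\mid b]&\le C\omega_*(u)^2\sum_{j\ge1}e^{-(j-1)^2/2}\,(2j+1/\rho)\,\mathbb E\big[(1+U_j/u)^3\mid b\big]\\&\le C\omega_*(u)^2\,(1+1/\rho)\,(1+\|\Delta b\|/u)^3.\end{aligned}$$

Since $r\rho^2\sim\chi_r^2$ with $r\ge2$, we have $\mathbb E\rho^{-3/2}\le C$. Hölder's inequality and $\|\Delta\|_F\le u$ give $\mathbb E\,\mathrm{KL}\le C\omega_*(u)^2$.

For $\Sigma$ uniform on the subset, the mutual information between $\Sigma$ and the data is thus at most $Cm\,\omega_*(u)^2\le Cnr$. By Fano's inequality, any test misidentifies $\Sigma$ with probability at least $1-(Cnr+\log2)/\log M$. Since $r(n-r)\ge nr/2$, this is at least $1/2$ for a small absolute $\eta$. An estimate with error less than $\eta u$ would identify $\Sigma$, which proves the theorem. $\square$

**Corollary 2.** *Let $L=2$, $2\le r\le n/2$ and $\log(m/\delta)\le n$. Suppose that $\theta$ is one of the following:*

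*(i) a sigmoidal link with $|\theta|\le\theta_0<1$;*

*(ii) $(1-2p)\operatorname{sign}(z-z_0)$ with $0\le p<1/2$ and $|z_0|\le1$;*

*(iii) $\tanh(z/\sigma)$ or $\operatorname{erf}(z/\sigma)$ with $0<\sigma\le1$.*

*For each PSD $\Sigma\in\mathcal S$ of rank $r$, the error of $\hat X$ is at most $C\varepsilon_\theta(nr/m)$ with probability at least $1-\delta$. For every estimator, some such $\Sigma$ has error at least $c\,\varepsilon_\theta(nr/m)$ with probability at least $1/2$. The constants are absolute, except that $c$ depends on $\theta_0$ in case (i).*

*Proof.* Here $\bar n\le2n$, and Lemma 1(c) gives $\varepsilon_\theta(2x)\le C\varepsilon_\theta(x)$. So the upper bound follows from Theorem 1.

For the lower bound, we first check that $\omega_*(u)\le C\omega(u)$ for $u\le1$. In case (i), $\phi_u\le\theta_u/\sqrt{1-\theta_0^2}$. In case (ii), $\phi_u\le\pi\theta_u/2$. In both cases the claim follows from (20) and $\omega_2=\omega$. In case (iii), direct differentiation gives $\|\phi'\|_2^2\le C/\sigma$, so

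$$\|\phi_u\|_2^2\le\min\{2\pi^2u,\;Cu^2/\sigma\}\le C\omega(u)^2.$$

The last step is (19) for the interval $[0,\sigma]$.

Now let $\varepsilon=\varepsilon_\theta(nr/m)$, so that $\omega(\varepsilon/2)^2<nr/m$. For a sufficiently small $c'>0$, Lemma 1(c) gives $m\,\omega_*(c'\varepsilon)^2\le nr$. Apply Theorem 2 with $u=c'\varepsilon$. $\square$

**Remark 2.** In the setting of Corollary 2, let $x=nr/m\le1/2$. The minimax errors then have the following orders, capped at $1$, and the same estimator attains all of them.

| Link $\theta(z)$ | Minimax error |
|---|---|
| $\operatorname{sign}(z)$ | $x$ |
| $(1-2p)\operatorname{sign}(z-z_0)$ | $x/(1-2p)^2$ |
| $\tanh(z/\sigma)$ or $\operatorname{erf}(z/\sigma)$ | $\sqrt{\sigma x}+x$ |
| $\frac12\operatorname{sign}(z)\min(\lvert z\rvert,1)^\alpha$, $0<\alpha<\frac12$ | $x^{1/(1+2\alpha)}$ |
| the same link with $\alpha=\frac12$ | $\sqrt{x/\log(1/x)}$ |

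The first three rows follow from (19) and $\omega(u)\le\|\theta_u\|_2$. The last two follow from $\omega_2(u)^2\asymp u^2\int_0^1(u+s)^{2\alpha-2}\,ds$, with constants depending on $\alpha$.

## 5. CONCLUSIONS

The bias in (1) is not inherent to rank-1 measurements. For every link in $\Theta_L$, a fixed PSD matrix can be recovered consistently in polynomial time without knowledge of the link or the rank. Under the conditions of Corollary 2, the error has the best order possible even for an estimator that knows both. These results concern rates: the constants and the degree of the running time are large, and we report no simulations. A practical version of the estimator, a guarantee uniform in $\Sigma$, and the optimal rate for general unknown links in $\Theta_L$ are not settled here.
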